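\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\calV}{\mathcal V}
\newcommand{\calH}{\mathcal H}
\newcommand{\calE}{\mathcal E}
\newcommand{\Cact}{\mathcal C_{\mathrm{act}}}
\newcommand{\Cpas}{\mathcal C_{\mathrm{pas}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\bx}{\mathbf x}
\newcommand{\bg}{\mathbf g}
\newcommand{\bh}{\mathbf h}
\newcommand{\be}{\mathbf e}
\newcommand{\bS}{\mathbf S}
\newcommand{\bX}{\mathbf X}
\newcommand{\bT}{\mathbf T}
\newcommand{\bP}{\mathbf P}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title[Passive and energy-optimal collocated control]{A dimension-free comparison of passive and energy-optimal collocated control of adaptive structures}
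\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Energy-optimal control damps a structure by minimizing the time integral of its energy plus the energy supplied by the actuators. We ask how much of this performance requires powered actuators. We compare, for the worst excitation and without force limits, linear passive dampers with all causal controllers that measure the actuator velocities. The latter may be nonlinear, time-varying and tuned to the load statistics. For undamped linear port-Hamiltonian systems, we prove that active control gains at most a factor of four. For linear structures with Rayleigh damping whose fundamental mode is not overdamped, it gains at most an absolute constant. This constant does not depend on the number of modes, the masses, the stiffnesses, the actuator placement or the weight of the supplied energy. Examples show that the gain is unbounded if the damping is not proportional, if the fundamental mode is overdamped, or if the controller knows the state.
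\end{abstract}

\maketitle

\section{Introduction}
\noindent An adaptive building saves material by letting actuators counteract its vibrations. Schaller, Zeller, B\"ohm, Sawodny, Tar\'in and Worthmann~\cite{SZ} proposed to choose the actuator forces~$u$ by minimizing
\begin{align}\label{eq:intro}
\int 2H(x(t))+u(t)^\top y(t)\dd t ,
\end{align}
where $H$ is the mechanical energy and $y$ collects the actuator velocities. This functional builds on the theory of minimal energy supply for port-Hamiltonian systems~\cite{SP,FK}. In the case study of~\cite{SZ}, a high-rise building with Rayleigh damping, the optimal control withdraws about two thirds of the initial energy, and the authors suggest driving the actuators with the harvested energy. A passive damper, mounted in place of the actuators, also withdraws energy, and it needs no power supply. It is therefore natural to ask how much better than every passive damper an active controller can be.

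Active and passive control have been compared for particular devices, such as vehicle suspensions~\cite{SW} and tuned mass dampers~\cite{Al}. For general passive plants, passive controllers are obtained from Riccati equations with specially chosen weights~\cite{LJ,BK} or by local optimization~\cite{SV}. The works closest to ours are those of Pates and Scruggs. Pates~\cite{Pat} solves certain $H_2$ and $H_\infty$ problems for lossless and other special networks analytically and realizes the optimal controllers as networks. Scruggs~\cite{Scr} gives a convex formulation of $H_2$-optimal passive control, with which the gap to active control can be evaluated for a given plant. We are not aware of a bound on this gap for the cost~\eqref{eq:intro} that is independent of the plant.

In this paper, we prove such a bound. We give the supplied energy an arbitrary weight $\lambda\geq0$, and we add the constant $\lambda H(x^0)$, which makes the cost nonnegative. Let $\Cpas$ be the best cost of a linear passive controller for the worst normalized initial state~$x^0$. It equals the best average cost for the worst normalized white noise load acting on the state. Let $\Cact$ be the corresponding value for arbitrary causal controllers that measure $y$ and know the load covariance. We show that
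\begin{align}\label{eq:main}
\Cact\leq\Cpas\leq c_\star\,\Cact
\end{align}
in two settings. First, \eqref{eq:main} holds with $c_\star=4$ for every undamped linear port-Hamiltonian system with positive definite energy (Theorem~\ref{thm:lossless}). Second, it holds with an absolute constant $c_\star$ for every linear structure with Rayleigh damping whose fundamental mode is not overdamped (Theorem~\ref{thm:main}). Higher modes may be overdamped or uncontrollable, so the bound is uniform under mesh refinement. As it is also uniform in $\lambda$, passive dampers reproduce the whole trade-off between vibration level and harvesting losses up to a constant factor (Corollary~\ref{cor:pareto}).

The comparison has three limits. It concerns the worst excitation, which may involve displacements as well as velocities, and not each single load. It concerns controllers that obtain their information from $y$, such as observer-based implementations of~\cite{SZ}, and not the open-loop optimum for a known initial state. Last, the passive dampers are not subject to force limits.

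In Section~\ref{sec:prelim}, we introduce the model, the controllers and the costs. Section~\ref{sec:theory} derives an algebraic certificate from the performance of active control and turns it into a passive damper. In Section~\ref{sec:examples}, three examples show that the assumptions on damping and measurements cannot be dropped. Section~\ref{sec:conclusion} concludes the paper.

\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for Euclidean and spectral norms. Real matrices and quadratic forms are extended to complex vectors as linear maps and Hermitian forms. The constants hidden in $\lesssim$ and $O(\cdot)$ are always absolute.

\subsection{Port-Hamiltonian systems and adaptive structures}
We consider linear port-Hamiltonian systems with positive definite energy. In coordinates with $H(x)=\frac12\|x\|^2$, they read
\begin{align}\tag{pH}\label{eq:pH}
\dot x=Ax+Bu,\qquad y=B^\top x,\qquad A=J-R,
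\end{align}
with $J=-J^\top\in\R^{n\times n}$, $R=R^\top\geq0$ and $B\in\R^{n\times m}$. The power balance is $\frac{\mathrm d}{\mathrm dt}H(x)=-x^\top Rx+u^\top y$. The states with zero output form the subspace
\[
\calV=\ker B^\top .
\]

A \emph{Rayleigh-damped structure} is a system
\[
M\ddot q+(\alpha_1M+\alpha_2K)\dot q+Kq=F_{\mathrm u}u,\qquad y=F_{\mathrm u}^\top\dot q,
\]
with symmetric positive definite $M,K$ and $\alpha_1,\alpha_2\geq0$. Let $\Omega$ be the diagonal matrix of its natural frequencies $0<\omega_1\leq\omega_2\leq\dots$. In mass-normalized modal coordinates, the state $x=(v,z)$ with $v=\dot q$ and $z=\Omega q$ satisfies \eqref{eq:pH} with
\begin{align}\label{eq:structure}
J=\begin{bmatrix}0&-\Omega\\ \Omega&0\end{bmatrix},\quad
R=\begin{bmatrix}D&0\\0&0\end{bmatrix},\quad
B=\begin{bmatrix}F\\0\end{bmatrix},\quad D=\alpha_1I+\alpha_2\Omega^2 .
\end{align}
We denote the two blocks of any vector $g$ by $g_v$ and $g_z$. Every vector with $g_v=0$ lies in $\calV$. The matrix $S=\diag(I,-I)$ satisfies $SJ=-JS$, $SB=B$ and $S\calV=\calV$.

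\subsection{Passive controllers}
A linear controller is given by a matrix $\Xi$ via
\[
\begin{pmatrix}u\\ \dot\xi\end{pmatrix}=\Xi\begin{pmatrix}y\\ \xi\end{pmatrix},\qquad \xi(0)=0 .
\]
Its order is the dimension of $\xi$. It is \emph{passive} if $\Xi+\Xi^\top\leq0$, that is, if $\frac{\mathrm d}{\mathrm dt}\frac12\|\xi\|^2\leq-u^\top y$. A passive controller with symmetric transfer function can be built from ideal springs, dashpots, inerters and levers, cf.~\cite{Wil,Smi}.

It is convenient to construct closed loops rather than controllers. An \emph{extension} consists of a finite-dimensional Euclidean space $\calH$, a linear isometry $E:\R^n\to\calH$ and a linear map $G$ on $\calH$ such that
\[
G+G^*\leq0\qquad\text{and}\qquad GEg=EJg\quad\text{for all }g\in\calV .
\]
For $\bx\in\calH$, we call $x=E^*\bx$ the plant part and $\bx_c=\bx-Ex$ the controller part. An extension of \eqref{eq:structure} is \emph{reciprocal} if there is a self-adjoint involution $\bS$ on $\calH$ such that $\bS E=ES$ and $\bS G$ is self-adjoint.

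\begin{proposition}\label{prop:ext}
For every extension, there is a passive controller of order $\dim\calH-n$ whose closed loop with \eqref{eq:pH} is
\[
\dot\bx=(G-ERE^*)\bx,\qquad \bx(0)=Ex^0,\qquad x=E^*\bx .
\]
Moreover, $G^*Eg=-EJg$ for $g\in\calV$. If the extension is reciprocal, the controller has a symmetric transfer function.
\end{proposition}
\begin{proof}
Choose orthonormal coordinates with $Ex=(x,0)$ and put $G_0=G-\diag(J,0)$. The matrix $G_0$ vanishes on $E\calV$. Thus, the quadratic form of $G_0+G_0^\top\leq0$ vanishes on $E\calV$, and hence so do $G_0+G_0^\top$ and $G_0^\top$. This gives the formula for $G^*$. It also shows that $G_0=\mathcal B\Xi\mathcal B^\top$, where $\mathcal B=\diag(B,I)$ and $\Xi=\mathcal B^+G_0(\mathcal B^+)^\top$ with the pseudoinverse $\mathcal B^+$. The controller $\Xi$ is passive and has the stated closed loop. In the reciprocal case, $\bS=\diag(S,S_c)$, the matrix $\bS G_0$ is symmetric, and $B^+S=B^+$. Hence $\diag(I,S_c)\Xi$ is symmetric, and the transfer function equals $\Xi_{11}+\Xi_{12}(sS_c-S_c\Xi_{22})^{-1}\Xi_{12}^\top$, which is symmetric.
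\end{proof}

\subsection{Worst-case costs}
Fix $\lambda\geq0$ and set $W=I+\lambda R$. By the power balance,
\[
\lambda H(x^0)+\int_0^T2H(x)+\lambda u^\top y\dd t=\lambda H(x(T))+\int_0^Tx^\top Wx\dd t .
\]
The case $\lambda=1$ corresponds to~\eqref{eq:intro}. Accordingly, for a linear controller we define
\[
\mathcal C(\Xi)=\sup_{\|x^0\|=1}\int_0^\infty x^\top Wx\dd t,\qquad \Cpas=\inf_{\Xi\text{ passive}}\mathcal C(\Xi).
\]
For $\lambda=0$, this is the worst-case total energy criterion of damping optimization~\cite{Ves}.

A time-varying controller could reconstruct an observable initial state from $y$ in an arbitrarily short time. For general controllers, we therefore let the excitation persist. A \emph{load} is a matrix $N=N^\top\geq0$ with $\tr N=1$. It acts through
\[
\mathrm dx=(Ax+Bu)\dd t+N^{1/2}\dd w,\qquad x(0)=0,
\]
where $w$ is a standard Brownian motion, and it injects the mean power $\frac12$. Let $\bar x$ be the solution for $u=0$, and let $(\mathcal Y_t)$ be the filtration generated by $B^\top\bar x$. A control is \emph{admissible} if it is progressively measurable for $(\mathcal Y_t)$ and $\E\int_0^T\|u\|^2\dd t<\infty$ for all $T$. Since $y$ is the sum of $B^\top\bar x$ and a causal function of $u$, this covers every causal feedback of $y$ with a well-posed closed loop and square integrable input, cf.~\cite{GL}. We define
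\[
\Cact=\sup_{N}\ \inf_{u\text{ admissible}}\ \liminf_{T\to\infty}\frac1T\,\E\int_0^Tx^\top Wx\dd t .
\]
The two costs are consistent. Indeed, a linear controller generates admissible controls. If its response to $x^0$ is $\Phi(t)x^0$, then its average cost under the load $N$ is $\int_0^\infty\tr(N\Phi^\top W\Phi)\dd t$, and the supremum over $N$ is $\mathcal C(\Xi)$. Hence
\begin{align}\label{eq:trivial}
\Cact\leq\mathcal C(\Xi)\quad\text{for every linear controller }\Xi,
\end{align}
and in particular $\Cact\leq\Cpas$.

\section{Passive and active energy-optimal control}\label{sec:theory}
Active and passive control are linked by the following certificate. A symmetric matrix $X$ is a \emph{multiplier of size} $L$ if
\begin{align}\label{eq:mult}
0\leq X\leq LI\qquad\text{and}\qquad 2g^\top XAg+g^\top Wg\leq0\quad\text{for all }g\in\calV .
\end{align}
This is a Lyapunov inequality as used in observer design. It is also a finite-dimensional form of the identities of the multiplier method~\cite{Kom}. We will use Finsler's lemma: if a quadratic form is negative definite on $\calV$, then subtracting $k\|B^\top g\|^2$ with large $k$ makes it negative definite on $\R^n$.

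\subsection{Limits of active control}
We first show that good active performance forces the existence of a small multiplier. Otherwise, some load makes the state hard to estimate.

\begin{proposition}\label{prop:lower}
Let $L=\Cact<\infty$. Then \eqref{eq:pH} has a multiplier of size $L$. For a structure \eqref{eq:structure}, we have in addition
\begin{align}\label{eq:static}
I+\lambda D\leq L^2\Omega^2 .
\end{align}
\end{proposition}
\begin{proof}
Suppose that there is no multiplier of size $L$. We apply the minimax theorem to $\tr\rho(A^\top X+XA+W)$, where $0\leq X\leq LI$ and $\rho\geq0$ ranges over the matrices of trace one with $\rho B=0$. This yields such a $\rho$ with $\tr\rho W>L\tr N_0$, where $N_0\geq0$ is the negative part of $A\rho+\rho A^\top$. We add a small multiple of $I$ to $N_0$ and rescale both matrices. This gives a positive definite load $N$ and a matrix $\rho\geq0$ with
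\[
\rho B=0,\qquad A\rho+\rho A^\top+N\geq0,\qquad\tr\rho W>L .
\]
Choose $c>0$ with $c\rho\leq N$ and put $\Sigma(t)=(1-e^{-ct})\rho$. Then
\begin{align}\label{eq:sub}
\dot\Sigma\leq e^{-ct}N\leq A\Sigma+\Sigma A^\top+N,\qquad\Sigma(0)=0 .
\end{align}

Given times $0=t_0<t_1<\dots$, let $\Sigma_j$ be the conditional covariance of $\bar x(t_j)$ given the samples $B^\top\bar x(t_i)$ with $i\leq j$. Let $\Sigma_j^-$ be the one given the samples with $i<j$. We claim that $\Sigma_j\geq\Sigma(t_j)$, which is clear for $j=0$. Between samples, the covariance solves the Lyapunov differential equation of which $\Sigma$ is a subsolution by \eqref{eq:sub}. So the claim for $j-1$ implies $\Sigma_j^-\geq\Sigma(t_j)$. By Gaussian conditioning and $\Sigma(t_j)B=0$, we get for all $p\in\R^n$
\[
p^\top\Sigma_jp=\min_{\nu\in\R^m}(p+B\nu)^\top\Sigma_j^-(p+B\nu)\geq p^\top\Sigma(t_j)p ,
\]
which proves the claim. Along the dyadic partitions of $[0,t]$, martingale convergence and the continuity of $\bar x$ show that the conditional covariance of $\bar x(t)$ given $\mathcal Y_t$ is at least $\Sigma(t)$. For admissible $u$, the difference $x(t)-\bar x(t)$ is $\mathcal Y_t$-measurable. Hence $\E\,x(t)^\top Wx(t)\geq\tr\Sigma(t)W$, and we arrive at the contradiction $\Cact\geq\tr\rho W>L$.

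To prove \eqref{eq:static}, let the load act on the coordinate $z_k$ alone. Put $\gamma=\omega_k(1+\lambda D_{kk})^{-1/2}$ and $\varphi(T)=\E\int_0^Tx^\top Wx\dd t$. The drift of $z_k$ is $\omega_kv_k$ for every control, and $2\omega_k|z_kv_k|\leq\gamma\,x^\top Wx$. By It\^o's formula,
\[
\dot\varphi(T)\geq\E z_k(T)^2=T+2\omega_k\E\int_0^Tz_kv_k\dd t\geq T-\gamma\varphi(T).
\]
Thus $\liminf\varphi(T)/T\geq1/\gamma$, so that $L\geq1/\gamma$ for every mode $k$.
\end{proof}

\subsection{Undamped systems}
Without damping, a multiplier yields an explicit damper. The idea is to use $X$ to split the energy between two copies of the state, such that energy flows steadily from the first copy to the second.

\begin{thm}\label{thm:lossless}
Let $R=0$. If there is a multiplier of size $L$, then for every $L'>L$ there is a passive controller of order $n$ with $\mathcal C(\Xi)\leq4L'$. In particular,
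\[
\Cact\leq\Cpas\leq4\,\Cact .
\]
\end{thm}
\begin{proof}
Write $L'=L+3\varepsilon$ and set $Y=(X+\varepsilon I)/(L+2\varepsilon)$ and $Z=I-Y$. Both matrices are positive definite. By \eqref{eq:mult} with $W=I$ and Finsler's lemma, there is $k>0$ with
\[
\Gamma:=JY-YJ+2kBB^\top\geq I/L' .
\]
We equip $\calH=\R^n\times\R^n$ with the squared norm $x_1^\top Yx_1+x_2^\top Zx_2$. Then $Ex=(x,x)$ is an isometry, and the plant part of $(x_1,x_2)$ is $x=Yx_1+Zx_2$. With $\xi=x_1-x_2$, let $G$ be the generator of
\begin{align*}
\dot x_1&=Jx_1-kY^{-1}BB^\top x_1,\\
\dot x_2&=Jx_2+kZ^{-1}BB^\top x_2+Z^{-1}\Gamma\xi .
\end{align*}
Clearly, $GEg=EJg$ for $g\in\calV$. Using $ZJ-JZ=JY-YJ$, we compute
\begin{align*}
\tfrac{\mathrm d}{\mathrm dt}\,x_1^\top Yx_1&=-x_1^\top\Gamma x_1,\\
\tfrac{\mathrm d}{\mathrm dt}\,x_2^\top Zx_2&=x_2^\top\Gamma x_2+2x_2^\top\Gamma\xi=x_1^\top\Gamma x_1-\xi^\top\Gamma\xi .
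\end{align*}
The sum is $-\xi^\top\Gamma\xi\leq0$. Hence $G$ is an extension and defines a passive controller of order $n$. For $x_1(0)=x_2(0)=x^0$ with $\|x^0\|=1$, the first identity and the sum give
\[
\int_0^\infty\|x_1\|^2\dd t\leq L',\qquad\int_0^\infty\|\xi\|^2\dd t\leq L' .
\]
As $x=x_1-Z\xi$ and $\|Z\|\leq1$, we obtain $\int_0^\infty\|x\|^2\dd t\leq4L'$. The last claim follows from Proposition~\ref{prop:lower} and \eqref{eq:trivial}.
\end{proof}

\subsection{Tools for damped structures}
Rayleigh damping is not a small perturbation, since $\|D\|$ grows without bound under mesh refinement if $\alpha_2>0$. Moreover, the weight $W$ asks for a different decay rate at each frequency. We therefore work in the frequency domain. The first tool is Kato's smoothness estimate~\cite{Kato} in the form we need.

\begin{proposition}\label{prop:kato}
Let $G$ be an extension and let $\widehat W$ be symmetric positive definite. Assume that $\|\widehat W^{1/2}x\|\leq r\|\widehat W^{-1/2}f\|$ whenever $\omega\in\R$ and $(i\omega-G+ERE^*)\bx=Ef$. Then the closed loop satisfies $\int_0^\infty x^\top\widehat Wx\dd t\leq2r\|x^0\|^2$.
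\end{proposition}
\begin{proof}
Let $\Phi(t)=E^*e^{t(G-ERE^*)}E$. Its Laplace transform $\hat\Phi$ is rational, strictly proper and positive real. By assumption, it has no pole on the imaginary axis, so $\Phi$ decays exponentially. Put $\Phi(-t)=\Phi(t)^\top$. The Fourier transform of the extended function is $\Psi(\omega)=\hat\Phi(i\omega)+\hat\Phi(i\omega)^*$, and $\frac1{2\pi}\int_\R\Psi\dd\omega=\Phi(0)=I$. We have $0\leq\Psi\leq2r\widehat W^{-1}$ and hence $\Psi\widehat W\Psi\leq2r\Psi$. The claim follows from Plancherel's theorem.
\end{proof}

The second tool merges three dampers in such a way that a resonance of the result is a common resonance of all three. It is a state-space version of the convexity of the set of passive closed loops, cf.~\cite{Scr}.

\begin{proposition}\label{prop:merge}
Let $(\calH_j,E_j,G_j)$, $j=1,2,3$, be reciprocal extensions of \eqref{eq:structure}, and let $\Gamma=\Gamma^\top\geq0$ commute with $S$. Then there is a reciprocal extension $G$ on $\calH_1\times\calH_2\times\calH_3$ with the following property. If $\omega\in\R$ and $\bx=(\bx_1,\bx_2,\bx_3)$ solves $(i\omega-G+ERE^*)\bx=Ef$, then the plant parts $x,x_j$ of $\bx,\bx_j$ satisfy
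\begin{gather}
(i\omega-G_j)\bx_j=E_jf_j,\qquad f_j=f-Rx-\Gamma(x_j-x),\label{eq:merge1}\\
x^*Rx+\frac13\sum_{j}\|\Gamma^{1/2}(x_j-x)\|^2\leq\re x^*f.\label{eq:merge2}
\end{gather}
\end{proposition}
\begin{proof}
We use the squared norm $\frac13\sum_j\|\bx_j\|^2$ and the isometry $Ex=(E_jx)_j$, so that $x=\frac13\sum_jx_j$. Define $(G\bx)_j=G_j\bx_j-E_j\Gamma(x_j-x)$. The coupling term vanishes on the range of $E$. It is self-adjoint with quadratic form $-\frac13\sum_j\|\Gamma^{1/2}(x_j-x)\|^2$, and it commutes with $\bS=\diag(\bS_1,\bS_2,\bS_3)$. Hence $G$ is a reciprocal extension. The components of the equation for $\bx$ are \eqref{eq:merge1}. The real part of its inner product with $\bx$ gives \eqref{eq:merge2}.
\end{proof}

The third tool is the main step. It lifts a multiplier inequality from $\calV$ to all states of a passive closed loop, up to an error controlled by the power dissipated in the damper. The inequality may contain an indefinite form in the state and its derivative. The proof uses the Halmos dilation~\cite{Hal} and a triangular completion of contractions in the spirit of~\cite{Par}.

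\begin{proposition}\label{prop:lift}
Consider \eqref{eq:structure}. Let $a,b>0$ and put $|(g,h)|_*^2=a\|g\|^2+b\|h\|^2$. Let $X$ be symmetric, and let $\psi$ be a quadratic form on $\R^n\times\R^n$ with $|\psi|\leq|\cdot|_*^2$ and
\begin{align}\label{eq:graph}
2g^\top XJg+\psi(g,Jg)\leq0\quad\text{for all }g\in\calV .
\end{align}
Let $\ell\geq\max\{\|X\|,\sqrt{ab}\}$. Then there are a reciprocal extension with $\dim\calH=4n$ and a self-adjoint $\bX$ on $\calH$ with $\|\bX\|\leq24\ell$ such that the following holds. For every complex $\bg$, with $\bh=G\bg$ and $\Delta=(-\ell\re\langle\bg,\bh\rangle)^{1/2}$, the controller parts $\bg_c,\bh_c$ and the plant parts $g,h$ satisfy
\begin{gather}
|(\bg_c,\bh_c)|_*\leq2\Delta,\label{eq:lift1}\\
2\re\langle\bg,\bX\bh\rangle+\psi(g,h)\lesssim\Delta\big(|(g,h)|_*+\Delta\big).\label{eq:lift2}
\end{gather}
\end{proposition}
\begin{proof}
\emph{Step 1: Wave variables.} To a pair $(g,h)$ we assign the waves $e=\sqrt a\,g-\sqrt b\,h$ and $e'=\sqrt a\,g+\sqrt b\,h$. For every self-adjoint $Y$,
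\begin{align}\label{eq:waves}
\begin{aligned}
\|e\|^2+\|e'\|^2&=2|(g,h)|_*^2,\\
\langle e',Ye'\rangle-\langle e,Ye\rangle&=4\sqrt{ab}\,\re\langle g,Yh\rangle .
\end{aligned}
\end{align}
The relation $h=Jg$ is equivalent to $e'=Ue$ with the orthogonal matrix $U=(\sqrt a+\sqrt bJ)(\sqrt a-\sqrt bJ)^{-1}$. Define the symmetric matrix $V$ by $e^\top Ve=\psi(g,Jg)$ for $e=(\sqrt a-\sqrt bJ)g$, so that $\|V\|\leq1$. Set
\[
\calE=(\sqrt a-\sqrt bJ)\calV,\qquad\tau=\frac{\sqrt{ab}}{\ell}\in(0,1],\qquad Y_1=\frac X{6\ell},\qquad Y_0=Y_1-\frac\tau3V .
\]
Then $\|Y_j\|\leq\frac12$, and \eqref{eq:graph} becomes $(Ue)^\top Y_1Ue\leq e^\top Y_0e$ for $e\in\calE$. The matrices
\[
\Pi_j=\frac12\begin{bmatrix}I+Y_j&(I-Y_j^2)^{1/2}\\(I-Y_j^2)^{1/2}&I-Y_j\end{bmatrix},\qquad j=0,1,
\]
are orthogonal projections. The power series of the square root gives $\|\Pi_1-\Pi_0\|\lesssim\tau$. Identifying $\R^n$ with $\R^n\times\{0\}\subset\R^{2n}$, we have
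\begin{align}\label{eq:nest}
\|\Pi_1Ue\|\leq\|\Pi_0e\|\quad\text{and}\quad\|Ue\|=\|e\|\qquad\text{for }e\in\calE .
\end{align}

\emph{Step 2: A triangular contraction.} By \eqref{eq:nest}, the rule $\Pi_0e\mapsto\Pi_1Ue$ defines a contraction on $\Pi_0\calE$. Let $\Theta_1$ be its extension by zero on the orthogonal complement, so that $\Theta_1=\Pi_1\Theta_1\Pi_0$. For $e\in\calE$, the vectors $(I-\Theta_1^\top\Theta_1)^{1/2}e$ and $(I-\Pi_1)Ue$ have the same norm. Hence there is a contraction $\Theta_2$ with range in $\ker\Pi_1$ that maps the first to the second. As the ranges of $\Theta_1$ and $\Theta_2$ are orthogonal,
\[
\Theta=\Theta_1+\Theta_2(I-\Theta_1^\top\Theta_1)^{1/2}
\]
is a contraction on $\R^{2n}$. It agrees with $U$ on $\calE$, and $\|\Pi_1\Theta p\|\leq\|\Pi_0p\|$ for all $p$.

\emph{Step 3: The extension.} Let $\calH=\R^{2n}\times\R^{2n}$, $Ex=\frac1{\sqrt2}(x,x)$, $S_2=\diag(S,S)$ and
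\[
\bT_0=\begin{bmatrix}\Theta&0\\0&S_2\Theta^\top S_2\end{bmatrix},\qquad
\bS=\begin{bmatrix}0&S_2\\S_2&0\end{bmatrix},\qquad
\bP_j=\begin{bmatrix}\Pi_j&0\\0&0\end{bmatrix}.
\]
From $SJ=-JS$ and $S\calV=\calV$, we get $USU=S$ and $SU\calE=\calE$. The contraction $\Theta$ is isometric on $\calE$, so $\Theta^\top Ue=e$ for $e\in\calE$. Applied to $SUe$, this gives $\Theta^\top Se=SUe$. Therefore $\bT_0Ee=EUe$ for $e\in\calE$. Let $P$ be the orthogonal projection onto $(E\calE)^\perp$. The matrix $\bS\bT_0$ is symmetric and leaves $E\calE$ invariant, so it commutes with $P$. We put
\[
\bT=\bT_0(I-\tau P).
\]
Then $\bS\bT\bS=\bT^\top$, the matrix $\bT$ agrees with $\bT_0$ on $E\calE$, and
\begin{align}\label{eq:loss}
\|\be\|^2-\|\bT\be\|^2\geq\tau\|P\be\|^2\quad\text{for all }\be .
\end{align}
If $\bT\be=-\be$, then $\be\in E\calE$ by \eqref{eq:loss}, and $\be=0$ because $-1$ is not an eigenvalue of $U$. Thus we may define $G=\sqrt{a/b}\,(\bT-I)(\bT+I)^{-1}$. A pair satisfies $\bh=G\bg$ if and only if its waves satisfy $\be'=\bT\be$. It follows that $G$ is a reciprocal extension.

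\emph{Step 4: The estimates.} Let $\be,\be'$ be the waves of $(\bg,\bh)$. By \eqref{eq:waves}, the left-hand side of \eqref{eq:loss} equals $4\tau\Delta^2$, so $\|P\be\|\leq2\Delta$. The vector $\be_0=\be-P\be$ is the first wave of a pair $(Eg_0,EJg_0)$ with $g_0$ in the complexification of $\calV$. The difference of the two pairs has the waves $P\be$ and $\bT P\be$. Hence
\begin{align}\label{eq:close}
|(\bg-Eg_0,\bh-EJg_0)|_*\leq2\Delta,
\end{align}
which implies \eqref{eq:lift1}. By Step~2, $\|\bP_1\be'\|\leq\|\bP_0\be\|+\tau\|P\be\|$. Using $\|\bP_1-\bP_0\|\lesssim\tau$ and $E^*(\bP_0-\bP_1)E=-\frac\tau{12}V$, we obtain
\begin{align*}
4\sqrt{ab}\,\re\langle\bg,\bP_1\bh\rangle&=\|\bP_1\be'\|^2-\|\bP_1\be\|^2\\
&\leq\langle\be,(\bP_0-\bP_1)\be\rangle+O(\tau\Delta\|\be\|)\\
&=\langle\be_0,(\bP_0-\bP_1)\be_0\rangle+O(\tau\Delta\|\be\|)\\
&=-\tfrac\tau{12}\psi(g_0,Jg_0)+O(\tau\Delta\|\be\|).
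\end{align*}
We multiply by $12/\tau$ and set $\bX=24\ell\bP_1$. By \eqref{eq:lift1}, $\|\be\|\lesssim|(g,h)|_*+\Delta$. By \eqref{eq:close}, replacing $\psi(g_0,Jg_0)$ by $\psi(g,h)$ causes an error $O(\Delta(|(g,h)|_*+\Delta))$. This proves \eqref{eq:lift2}.
\end{proof}

\subsection{Rayleigh-damped structures}
We now prove the main result. The damper is merged from three parts: free actuators, stiff dashpots, and the damper of Proposition~\ref{prop:lift}. The first two exclude resonances at frequencies that are small compared with the required decay rate. The third excludes all others.

\begin{thm}\label{thm:main}
There is an absolute constant $c_\star$ with the following property. Consider a Rayleigh-damped structure with arbitrary actuator matrix, and assume that its fundamental mode is not overdamped, i.e.,
\begin{align}\label{eq:under}
\alpha_1+\alpha_2\omega_1^2\leq2\omega_1 .
\end{align}
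Then, for every $\lambda\geq0$,
\[
\Cact\leq\Cpas\leq c_\star\,\Cact .
\]
If $\Cact<\infty$, there is a passive controller of order $5n$ with symmetric transfer function and $\mathcal C(\Xi)\leq c_\star\Cact$.
\end{thm}
\begin{proof}
We may assume $L=\Cact<\infty$. Let $X$ be the multiplier from Proposition~\ref{prop:lower}. From \eqref{eq:static} and \eqref{eq:under}, we get
\begin{align}\label{eq:params}
\omega_1^{-1}\leq L,\qquad D\leq2\omega_1^{-1}\Omega^2\leq2L\Omega^2,\qquad\alpha_2\leq2L,\qquad\alpha_1\alpha_2\leq1 .
\end{align}
Set
\[
a=1+(\lambda+L)\alpha_1,\qquad b=(\lambda+L)\alpha_2+\|\Omega\|^{-2},\qquad\widehat W=\diag(aI+b\Omega^2,I),
\]
and write $\|x\|_\pm=\|\widehat W^{\pm1/2}x\|$. By \eqref{eq:static} and \eqref{eq:params},
\begin{align}\label{eq:weights}
W+LR\leq\widehat W\leq2W+LR,\qquad aI+b\Omega^2\leq4L^2\Omega^2 .
\end{align}
In particular, $a\geq1$ and $b\leq4L^2$.

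\emph{Step 1: Removing the damping from the multiplier inequality.} For a pair $(g,h)$, put
\[
\hat g=g-(0,\alpha_2h_z),\qquad\hat h=h-(\alpha_1g_v,0),\qquad d(g,h)=\alpha_1\|g_v\|^2+\alpha_2\|h_z\|^2,
\]
and define
\[
\psi(g,h)=2\hat g^\top X\hat h-2g^\top Xh+\|\hat g\|^2+\lambda d(g,h).
\]
If $g\in\calV$ and $h=Jg$, then $\hat g\in\calV$, $A\hat g=\hat h$ and $\hat g^\top R\hat g=d(g,h)$. Thus \eqref{eq:mult}, applied to $\hat g$, yields \eqref{eq:graph}. Expanding $\psi$ gives
\begin{align*}
\big|\psi-\|g\|^2-\lambda d\big|\leq{}&2L\alpha_1\|g\|\|g_v\|+2L\alpha_2\|h\|\|h_z\|+2L\alpha_1\alpha_2\|g_v\|\|h_z\|\\
&+2\alpha_2\|g\|\|h_z\|+\alpha_2^2\|h_z\|^2 .
\end{align*}
We have $L\alpha_1\leq a$, $L\alpha_2\leq b$ and $\|g\|^2+(\lambda+L)d\leq|(g,h)|_*^2$. Together with \eqref{eq:params}, this shows
\begin{align}\label{eq:psi}
\big|\psi(g,h)-\|g\|^2-\lambda d(g,h)\big|\leq10\sqrt{Ld(g,h)}\;|(g,h)|_*
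\end{align}
and $|\psi|\leq11|\cdot|_*^2$.

\emph{Step 2: The controller.} By \eqref{eq:graph} and Finsler's lemma, there is $k>0$ with
\begin{align}\label{eq:finsler}
2g^\top XJg+\psi(g,Jg)\leq\tfrac12\|g\|^2+kL\|B^\top g\|^2\quad\text{for all }g\in\R^n .
\end{align}
The matrices $G_1=J$ and $G_2=J-kBB^\top$ are reciprocal extensions on $\R^n$. Let $G_3$ and $\bX$ be given by Proposition~\ref{prop:lift} for $X/11$, $\psi/11$ and $\ell=\max\{L,\sqrt{ab}\}$. Let $G$ be given by Proposition~\ref{prop:merge} with $\Gamma=\widehat W/L$. It acts on a space of dimension $6n$, so Proposition~\ref{prop:ext} provides a passive controller of order $5n$ with symmetric transfer function.

We show that, for a sufficiently small absolute constant $\delta\in(0,1)$, the conditions
\begin{align}\label{eq:quasi}
\omega\in\R,\qquad(i\omega-G+ERE^*)\bx=Ef,\qquad\|x\|_+=1,\qquad L\|f\|_-\leq\delta^2
\end{align}
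are contradictory. Then Proposition~\ref{prop:kato} applies with $r=L/\delta^2$, and $W\leq\widehat W$ gives the theorem with $c_\star=2/\delta^2$.

\emph{Step 3: Estimates for all three parts.} Assume \eqref{eq:quasi}. By complex conjugation, we may assume $\omega\geq0$. Inequality \eqref{eq:merge2} gives $Lx^*Rx+\frac13\sum_j\|x_j-x\|_+^2\leq\delta^2$. Since $LR\leq\widehat W$, we have $L\|Rx\|_-\leq(Lx^*Rx)^{1/2}$. Moreover, $L\|\Gamma(x_j-x)\|_-=\|x_j-x\|_+$. Hence, for $j=1,2,3$,
\begin{align}\label{eq:each}
\|x_j-x\|_+\lesssim\delta,\qquad L\|f_j\|_-\lesssim\delta,\qquad Lx_j^*Rx_j\lesssim\delta^2 .
\end{align}
Write $x_j=(v_j,z_j)$, and let $\xi_j$ be the controller part of $\bx_j$, so that $\xi_1=0$ and $\xi_2=0$. We test \eqref{eq:merge1} in three ways. First, the real part of the inner product with $\bx_j$ gives
\begin{align}\label{eq:power}
-L\re\langle\bx_j,G_j\bx_j\rangle=L\re x_j^*f_j\lesssim\delta .
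\end{align}
Second, the imaginary part of the inner product with $\bS_j\bx_j$ gives, by reciprocity,
\begin{align}\label{eq:virial}
L\omega\big|\|v_j\|^2-\|z_j\|^2\big|\leq L\omega\|\xi_j\|^2+O(\delta).
\end{align}
Third, testing with the vectors $E_jg$ with $g_v=0$ gives, by Proposition~\ref{prop:ext},
\begin{align}\label{eq:kin}
\Omega v_j=i\omega z_j-(f_j)_z,\qquad\text{where }\|(f_j)_z\|\lesssim\delta/L .
\end{align}
Now put
\[
\kappa=\sqrt{a+b\omega^2}\geq1,\qquad\mu=L\omega/\kappa^2 .
\]
By \eqref{eq:kin} and $b\leq4L^2$, we have $a\|v_j\|^2+b\omega^2\|z_j\|^2\lesssim1$. Hence $\min\{\|v_j\|,\|z_j\|\}\lesssim1/\kappa$, and \eqref{eq:virial} yields
\begin{align}\label{eq:star}
L\omega\|x_j\|^2\lesssim\mu+\delta+L\omega\|\xi_j\|^2 .
\end{align}

\emph{Step 4: There is an absolute constant $c_0>0$ with $\mu+\delta\geq c_0$.} We insert $g=(v_2,0)$ into \eqref{eq:finsler}. Here $Jg=(0,\Omega v_2)$, $|(g,Jg)|_*\lesssim1$ and $Ld(g,Jg)=Lx_2^*Rx_2\lesssim\delta^2$. Further, $kL\|B^\top g\|^2\lesssim\delta$ by \eqref{eq:power}. Using \eqref{eq:psi}, \eqref{eq:kin} and \eqref{eq:star}, we get
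\[
\tfrac12\|v_2\|^2+\lambda v_2^*Dv_2\leq2L\|v_2\|\|\Omega v_2\|+O(\delta)\leq L\omega\|x_2\|^2+O(\delta)\lesssim\mu+\delta .
\]
By \eqref{eq:weights} and \eqref{eq:each}, this implies $\|(v_2,0)\|_+^2\lesssim\mu+\delta$, and therefore $\|z_2\|^2=1+O(\mu+\delta)$. If $\|z_2\|<\frac12$, the claim follows. Otherwise, \eqref{eq:star} gives $L\omega\lesssim\mu+\delta$. The first block of $(i\omega-J)x_1=f_1$ reads $\Omega z_1=(f_1)_v-i\omega v_1$. By \eqref{eq:params} and \eqref{eq:weights},
\[
\tfrac12\leq\|z_2\|\leq\|z_1\|+O(\delta)\leq2L\|f_1\|_-+L\omega\|v_1\|+O(\delta)\lesssim\mu+\delta ,
\]
and the claim follows again.

\emph{Step 5: The contradiction.} Let $\delta\leq c_0/2$. Then $\mu\geq c_0/2$, that is, $\kappa^2\lesssim L\omega$. Since $2\sqrt{ab}\,\omega\leq\kappa^2$ and $\sqrt b\,\omega\leq\kappa$, it follows that
\begin{align}\label{eq:band}
\sqrt{ab}\leq\ell\lesssim L,\qquad\kappa\sqrt b\lesssim L .
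\end{align}
We split the forcing. Let $\phi=(aI+b\Omega^2)^{-1}(f_3)_v$, $p=(0,b\Omega\phi)$ and $s=(a\phi,(f_3)_z)$. Then $f_3=s-Jp$ and $B^\top p=0$. As $a\|\phi\|^2+b\|\Omega\phi\|^2\leq\|f_3\|_-^2$, we have
\begin{align}\label{eq:ps}
\|p\|\lesssim\delta\sqrt b/L\lesssim\delta/\kappa,\qquad\|s\|\lesssim\delta\sqrt a/L .
\end{align}
We apply the estimates of Proposition~\ref{prop:lift} to
\[
\bg=\bx_3-E_3p,\qquad\bh=G_3\bg=i\omega\bx_3-E_3s .
\]
By Proposition~\ref{prop:ext}, $(G_3+G_3^*)E_3p=0$. Hence \eqref{eq:power} and \eqref{eq:band} give $\Delta^2\lesssim\delta$. The controller parts of $\bg$ and $\bh$ are $\xi_3$ and $i\omega\xi_3$, so \eqref{eq:lift1} yields $\kappa^2\|\xi_3\|^2\lesssim\delta$. Dividing \eqref{eq:star} by $\mu$, we find $\kappa\|x_3\|\lesssim1$. With \eqref{eq:band} and \eqref{eq:ps}, we conclude
\[
\|\bg\|\lesssim1/\kappa,\qquad|(g,h)|_*\lesssim1,\qquad\|\bh-i\omega\bg\|=\|i\omega p-s\|\lesssim\delta\kappa/L .
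\]
As $\bX$ is self-adjoint with $\|\bX\|\lesssim L$, we get $\re\langle\bg,\bX\bh\rangle=\re\langle\bg,\bX(\bh-i\omega\bg)\rangle=O(\delta)$. Thus \eqref{eq:lift2} gives $\psi(g,h)\lesssim\sqrt\delta$.

On the other hand, $g=x_3-p$ and $h=i\omega x_3-s$ satisfy $g_v=v_3$ and, by \eqref{eq:kin}, $h_z=\Omega v_3$. So $d(g,h)=x_3^*Rx_3$. By \eqref{eq:psi}, \eqref{eq:each} and \eqref{eq:weights},
\[
\psi(g,h)=x_3^*Wx_3+O(\delta)\geq\tfrac12\big(\|x_3\|_+^2-Lx_3^*Rx_3\big)-O(\delta)\geq\tfrac12-O(\delta).
\]
The two bounds on $\psi(g,h)$ are incompatible for a sufficiently small absolute $\delta$.
\end{proof}

Since $c_\star$ does not depend on $\lambda$, vibration damping and energy withdrawal can be matched simultaneously. In the next statement, $\theta$ bounds the mean stored energy per unit of injected power, and $\eta$ bounds the fraction of this power that is lost in the structure.

\begin{corollary}\label{cor:pareto}
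Consider a Rayleigh-damped structure satisfying \eqref{eq:under}, and let $\theta,\eta>0$. Assume that for every load there is an admissible control with
\[
\limsup_{T\to\infty}\frac2T\,\E\int_0^TH(x)\dd t\leq\theta,\qquad\limsup_{T\to\infty}\frac2T\,\E\int_0^Tx^\top Rx\dd t\leq\eta .
\]
Then there is a passive controller such that, for all initial states,
\[
\int_0^\infty H(x)\dd t\leq2c_\star\theta\,H(x^0),\qquad-\int_0^\infty u^\top y\dd t\geq(1-2c_\star\eta)H(x^0).
\]
\end{corollary}
\begin{proof}
For $\lambda=2\theta/\eta$, we have $\Cact\leq2\theta$. Theorem~\ref{thm:main} gives a passive controller with $\int_0^\infty2H(x)+\lambda x^\top Rx\dd t\leq4c_\star\theta H(x^0)$. In particular, $x(t)\to0$. Both claims follow, the second by the power balance.
\end{proof}

Condition \eqref{eq:under} is mild. For the coefficients $\alpha_1=0.05$ and $\alpha_2=0.005$ used in~\cite{SZ}, it holds whenever the fundamental frequency lies between $0.03$ and $399$\,rad/s.

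\section{Structures that benefit from active control}\label{sec:examples}
We now give three families of structures for which no bound of the form \eqref{eq:main} holds. In each, $M=I$, the potential energy is $\frac12\|z\|^2$, and one actuator acts on the coordinate $q_0$, so that $y=v_0$.

\subsection{Non-proportional damping}
For $0<\varepsilon\leq1$, let $z_0=q_0$ and $z_1=q_1+\varepsilon q_0$, and damp only the actuated mass:
\[
\dot v_0=-v_0-z_0-\varepsilon z_1+u,\qquad\dot z_0=v_0,\qquad\dot v_1=-z_1,\qquad\dot z_1=v_1+\varepsilon v_0 .
\]
Start with $z_1=1$ and all other coordinates zero. Under a passive controller, the power balance gives $\int_0^\infty v_0^2\dd t\leq\frac12$. The norm of $(v_1,z_1)$ changes at a rate of at most $\varepsilon|v_0|$, so it is at least $1-\varepsilon\sqrt{t/2}$ at time $t$. Integrating the square over $[0,2/\varepsilon^2]$ gives $\Cpas\geq1/(3\varepsilon^2)$.

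An active controller can cancel the damping by adding $y$ to its force. For the undamped system, consider the quadratic form
\[
\tfrac3\varepsilon(v_0z_1-z_0v_1)+2v_0z_0-v_1z_1+\tfrac5{2\varepsilon}\|x\|^2 .
\]
At $v_0=0$, its derivative along $\dot x=Jx$ is $-2z_0^2-2\varepsilon z_0z_1-2z_1^2-v_1^2\leq-\|x\|^2$. It thus defines a multiplier of size $5/\varepsilon$. Theorem~\ref{thm:lossless}, the bound $W\leq(1+\lambda)I$ and \eqref{eq:trivial} yield $\Cact\leq20(1+\lambda)/\varepsilon$. Hence $\Cpas/\Cact\to\infty$ as $\varepsilon\to0$, for every fixed $\lambda$.

\subsection{An overdamped fundamental mode}
Consider $\ddot q_0+\alpha_1\dot q_0+q_0=u$ with $\lambda=0$. For the initial state $(v_0,z_0)=(0,1)$, passive controllers satisfy $\int_0^\infty v_0^2\dd t\leq1/(2\alpha_1)$. The argument above, applied to $z_0$, gives $\Cpas\geq\alpha_1/3$. The active feedback $u=(\alpha_1-1)y$ has a finite cost that does not depend on $\alpha_1$. Thus \eqref{eq:under} cannot be omitted.

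\subsection{Knowledge of the state}
Let $\nu\geq1$ and $z_k=q_0+kq_k$ for $k=0,\dots,\nu$, without damping. Then $\dot v_0=u-\sum_kz_k$, $\dot z_0=v_0$, and
\[
\dot v_k=-kz_k,\qquad\dot z_k=kv_k+v_0\qquad(1\leq k\leq\nu).
\]
Adding the inequalities \eqref{eq:mult} for the unit vectors in the directions $v_k$ and $z_k$ shows that the $(v_0,z_k)$ entry of every multiplier is at least one for $1\leq k\leq\nu$. By Proposition~\ref{prop:lower}, $\Cpas\geq\Cact\geq\sqrt\nu$.

Now let an initial state with $\|x^0\|=1$ be known. The variables $\zeta_0=z_0$ and $\zeta_k=z_k+iv_k$ satisfy
\[
e^{ikt}\zeta_k(t)=\zeta_k(0)+\int_0^te^{iks}v_0(s)\dd s .
\]
By Parseval's identity, there is a real function $v_0$ with $\|v_0\|_{L^2(0,2\pi)}\lesssim1$ for which all $\zeta_k(2\pi)$ vanish. Smooth functions with prescribed end values are dense in $L^2$, and they remain dense under finitely many continuous affine constraints. So we may take $v_0$ smooth, with the given initial value and $v_0(2\pi)=0$. The force $u=\dot v_0+\sum_kz_k$ generates this motion and brings the structure to rest at the origin. By Bessel's inequality, $\int_0^\infty\|x\|^2\dd t\lesssim1$ uniformly in $\nu$. Knowledge of the state thus improves the worst-case cost by a factor of order at least $\sqrt\nu$. By Theorem~\ref{thm:lossless}, powered actuators without further sensors improve it by at most a factor of four.

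\section{Conclusion and outlook}\label{sec:conclusion}
We have compared passive dampers with all causal controllers that measure the port output, using the worst-case energy-optimal cost and no force limits. For undamped linear port-Hamiltonian systems, and for Rayleigh-damped structures whose fundamental mode is not overdamped, the two optimal costs agree up to an absolute constant. For these structures and this criterion, an unbounded advantage of active control can only come from additional information about the state.

We do not know the best constants. The proof of Theorem~\ref{thm:main} would give a large value of $c_\star$, which we have not computed, and the factor four in Theorem~\ref{thm:lossless} may not be sharp. We have also not treated local state weights, such as the energy of the top storey considered in~\cite{SZ}, or loads that act through forces only. Last, it would be useful to include force limits and the storage losses of self-powered actuators~\cite{LS} in the comparison.

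\end{document}
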